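\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\a{\mathbf{a}}
\def\X{\mathbf{X}}
\def\A{\mathbf{A}}
\def\K{\mathbf{K}}
\def\T{\mathbf{T}}
\def\om{\mathbf{\Omega}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathscr{E}}

\title[Distributionally robust chance-constraints: a short proof]
{A short proof of convergence for distributionally robust polynomial
chance-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f(\x,\omega)$ be a polynomial in a decision $\x\in\X$ and a noise
$\omega$. Let $\X^*_\varepsilon$ be the set of decisions for which $f>0$ has
probability greater than $1-\varepsilon$ under every mixture of a given family
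$(\mu_\a)_{\a\in\A}$. A theorem of Lasserre and Weisser states that a hierarchy
of semidefinite programs yields inner approximations of $\X^*_\varepsilon$ that
converge in volume, even when the noise is unbounded. We give a short proof. It
rests on the identity
\[(1-fP^2)^2-1\,=\,(fP^2)^2+2P^2\,(-f),\]
which supplies, for any polynomial $P$, both sum-of-squares certificates that
involve the noise. The rest is Weierstrass approximation and one use of
Putinar's theorem on a compact set. No moment problem has to be solved, and the
distributions may have atoms. Joint chance-constraints are covered by completing
a square.
\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Motivation}
A chance-constraint asks that a decision $\x\in\X\subset\R^n$ satisfy an
inequality $f(\x,\omega)>0$ for most values of a random parameter
$\omega\in\om\subset\R^p$. The set of such decisions is defined through an
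integral, so one would like to replace it with a slightly smaller set defined by
one polynomial inequality.

For a known distribution, Lasserre \cite{lass-ieee} did this with a hierarchy of
semidefinite programs, building on Henrion et al.\ \cite{sirev} and Jasour et
al.\ \cite{jasour}. Lasserre and Weisser \cite{LW} extended the method to
distributions that are only partly known. Their proof of convergence works on
the moment side. It extracts a limit of pseudo-moment sequences and represents
it by measures through Nussbaum's theorem. It then locates the supports of these
measures with Putinar's theorem \cite{putinar} and a non-compact counterpart
\cite{lass-tams}, and identifies them by disintegration and moment determinacy.
We know of no other proof that covers unbounded noise. Our purpose is to show
that one can instead write down nearly optimal solutions on the sum-of-squares
(SOS) side.

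\subsection*{The uncertainty framework}
The setting is that of \cite{LW}. One is given probability measures $\mu_\a$ on
$\om$, indexed by a compact set $\A\subset\R^t$, whose moments are polynomials
in $\a$. The model case is the Gaussian family, with $\a$ the mean and the
standard deviation. The ambiguity set $\mathscr{M}_\a$ consists of the mixtures
$\int_\A\mu_\a\,d\varphi(\a)$, where $\varphi$ is any probability measure on
$\A$. For $\varepsilon\in(0,1)$, the set to be approximated is
\[\X^*_\varepsilon:=\{\x\in\X:\ {\rm Prob}_\mu(f(\x,\omega)>0)>1-\varepsilon
\ \text{ for all }\mu\in\mathscr{M}_\a\}.\]

\subsection*{Contribution}
We reprove the main result of \cite{LW}, namely its Theorems 4.3 and 4.4 (in the
numbering of the arXiv version), for the same semidefinite programs.

(i) Theorem \ref{th-main} shows that the polynomials $w_d$ computed by the
hierarchy converge in $L_1$, from above, to the worst-case violation
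probability. The sets $\{w_d<\varepsilon\}$ therefore lie in $\X^*_\varepsilon$
and converge to it in volume. We do not assume that the $\mu_\a$ vanish on
algebraic sets, so Poisson and binomial families are included.

(ii) Theorem \ref{th-moment} gives the accompanying statements on the moment
relaxations: convergence of their values, Slater's condition, strong duality and
attainment. Attainment on the moment side requires a degree condition that is
used tacitly in \cite{LW}. We state it, and show in Remark \ref{rem-degree} that
it cannot be dropped.

(iii) Both theorems hold for joint chance-constraints (\S\ref{sec-joint}).

\subsection*{Methodology}
The difficulty is to find a polynomial $h$, close to the indicator function of
the possibly unbounded set $\{f\leq0\}$, together with SOS certificates that
$h\geq0$ and that $h\geq1$ on this set. We reverse the order of the two tasks.
Every polynomial $h=(1-fP^2)^2$ has both certificates. Since $P$ is subject to
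no constraint, it can then be chosen by plain approximation. The whole proof of
Theorem \ref{th-main} consists of Lemmas \ref{lem-dense}, \ref{lem-kappa} and
\ref{lem-h} and three short paragraphs.

Several ingredients come from earlier work. Korda and Henrion \cite{korda} and
Schlosser et al.\ \cite{schlosser} analyze such hierarchies on the SOS side in
the compact case: they approximate first, and then obtain the certificates from
Putinar's theorem. We keep this pattern for the one constraint that lives on a
compact set. For constant $P$, our $h$ is the quadratic majorant behind the
Chebyshev--Cantelli inequality; compare Nemirovski and Shapiro
\cite{nemirovski}. Multipliers shaped as functions of the constraint appear in
Kurdyka and Spodzieja \cite{kurdyka}. Lemma \ref{lem-dense} is a classical case
of Bernstein's weighted approximation problem, and passing through trigonometric
functions is also a known idea; see Nachbin \cite{nachbin} and de Jeu
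\cite{dejeu}. We include a proof. The step from $L_1$-convergence to convergence
in volume is as in \cite{lass-ieee,LW}.

\subsection*{Pros and cons}
Apart from basic integration theory, Theorem \ref{th-main} uses only the
theorems of Weierstrass and Putinar. Theorem \ref{th-moment} also uses
finite-dimensional conic duality. No result of \cite{LW} is used. On the other
hand, like \cite{LW}, we obtain no rate of convergence. We also leave aside two
variants discussed there, namely Stokes constraints and ambiguity sets specified
by two moments only.

\section{Notation, definitions and preliminaries}

\subsection{Notation and definitions}
Let
\[\X=\{\x:g_j(\x)\geq0\ \forall j\},\quad
\A=\{\a:q_\ell(\a)\geq0\ \forall\ell\},\quad
\om=\{\omega:s_\ell(\omega)\geq0\ \forall\ell\}\]
be nonempty sets described by finitely many nonzero polynomials. As in
\cite{LW}, we take $g_1=M-\Vert\x\Vert^2$ and $q_1=M-\Vert\a\Vert^2$, and also
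$s_1=M-\Vert\omega\Vert^2$ if $\om$ is compact. The set $\X$ has positive
volume, and $\lambda$ is its normalized Lebesgue measure. For a nonzero
polynomial $f\in\R[\x,\omega]$, put $f_+:=\max(f,0)$ and
\[\K:=\{(\x,\omega)\in\X\times\om:-f(\x,\omega)\geq0\},\qquad
\K_\x:=\{\omega:(\x,\omega)\in\K\}.\]

Let $S$ be one of the sets $\K$, $\X\times\om$, $\X\times\A$. We write $Q_d(S)$
for the cone of finite sums of terms $gP^2$ of degree at most $2d$, where $P$ is
a polynomial and $g$ is either $1$ or one of the polynomials describing $S$. A
linear functional $L$ is nonnegative on $Q_d(S)$ exactly when its moment and
localizing matrices, that is, the matrices of the quadratic forms
$P\mapsto L(gP^2)$, are positive semidefinite.

Because of the ball constraints $g_1$ and $q_1$, Putinar's theorem
\cite{putinar} applies to $\X\times\A$. It states that \emph{a polynomial which
is strictly positive on $\X\times\A$ belongs to $Q_d(\X\times\A)$ for all large
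$d$}.

\subsection{The family $\mathscr{M}_\a$}
The following is assumed throughout.

\begin{assumption}\label{ass}
{\rm(i)} The map $\a\mapsto\mu_\a(B)$ is Borel for each Borel set $B\subset\om$.

{\rm(ii)} Each moment $\int\omega^\beta d\mu_\a$, $\beta\in\N^p$, is given on
$\A$ by a polynomial $p_\beta(\a)$.

{\rm(iii)} For some $c>0$, we have
$\sup_{\a\in\A}\int e^{c\Vert\omega\Vert}d\mu_\a<\infty$.
\end{assumption}

These are Assumptions 2.4(i), 2.4(ii) and 2.5 of \cite{LW}. The last is stated
there one coordinate at a time, which is equivalent because
$e^{c\Vert\omega\Vert/\sqrt p}\leq\sum_ie^{c|\omega_i|}$. It is automatic when
$\om$ is bounded. As in \cite{LW}, let
\[\T u(\x,\a):=\int_\om u(\x,\omega)\,d\mu_\a(\omega).\]
By (ii), $\T$ maps polynomials to polynomials:
$\T(\x^\alpha\omega^\beta)=\x^\alpha p_\beta(\a)$.

\subsection{Weighted approximation}
Let $\E$ be the algebra of continuous real functions of
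$\z=(\x,\omega)\in\R^{n+p}$ with at most polynomial growth, and put
\[\Vert u\Vert_\tau:=\sup_\z|u(\z)|\,e^{-\tau\Vert\z\Vert},\qquad\tau>0.\]
We say that $u_m\to u$ in $\E$ if $\Vert u_m-u\Vert_\tau\to0$ for every
$\tau>0$. Such limits may be added and multiplied, since
$\Vert uv\Vert_{2\tau}\leq\Vert u\Vert_\tau\Vert v\Vert_\tau$. As $\X$ is
bounded, Assumption \ref{ass}(iii) gives a constant $C$ with
$|\T u|\leq C\Vert u\Vert_c$ on $\X\times\A$. Hence
\begin{equation}\label{T-cont}
u_m\to u\text{ in }\E\quad\Longrightarrow\quad
\T u_m\to\T u\text{ uniformly on }\X\times\A.
\end{equation}

\begin{lem}\label{lem-dense}
Every $u\in\E$ is the limit in $\E$ of a sequence of polynomials.
\end{lem}

The proof is in \S\ref{proof-dense}. Together with \eqref{T-cont}, the lemma
shows that $\T u$ is continuous on $\X\times\A$ for every $u\in\E$.

\section{An ideal infinite-dimensional LP problem}

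\subsection{The worst-case violation probability}
The function to be approximated is
\[\kappa(\x):=\sup_{\a\in\A}\mu_\a(\K_\x),\qquad\x\in\X.\]
It may be discontinuous, so we smooth it. For $k\geq1$, let
\begin{equation}\label{chi}
\chi_k:=(1+kf_+^2)^{-2},\qquad
\kappa_k(\x):=\max_{\a\in\A}\T\chi_k(\x,\a).
\end{equation}
Since $\T\chi_k$ is continuous on the compact set $\X\times\A$, the function
$\kappa_k:\X\to[0,1]$ is continuous.

\begin{lem}\label{lem-kappa}
We have $\kappa_k\downarrow\kappa$ pointwise, so $\kappa$ is Borel. The supremum
defining $\kappa$ is attained, and
$\X^*_\varepsilon=\{\x\in\X:\kappa(\x)<\varepsilon\}$.
\end{lem}

\begin{proof}
Fix $\x$. Since $\chi_k\downarrow1_{\{f\leq0\}}$, we have
$\T\chi_k(\x,\a)\downarrow\mu_\a(\K_\x)$ for each $\a$. So $\kappa_k(\x)$
decreases to some $\theta\geq\kappa(\x)$. The sets
$\{\a\in\A:\T\chi_k(\x,\a)\geq\theta\}$ are nonempty, compact and nested. A
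common point $\a$ satisfies $\mu_\a(\K_\x)\geq\theta$, and therefore
$\theta=\kappa(\x)=\mu_\a(\K_\x)$. Finally, every mixture gives $\K_\x$ mass at
most $\kappa(\x)$, and this $\mu_\a$ gives it exactly that mass. The last claim
follows.
\end{proof}

\subsection{The LP}
Put $\rho:=\int_\X\kappa\,d\lambda$. The hierarchy of \cite{LW} is derived from
the linear program
\begin{equation}\label{lp}
\sup\,\{\phi(\K):\ \phi\leq\T^*\psi,\ \psi_\x=\lambda\}.
\end{equation}
Here $\phi$ and $\psi$ are positive measures on $\K$ and $\X\times\A$, and
$\psi_\x$ is the marginal of $\psi$ on $\X$. The measure $\T^*\psi$ on
$\X\times\om$ is $B\mapsto\int\T1_B\,d\psi$.

\begin{thm}\label{th-lp}
The value of \eqref{lp} is $\rho$, and it is attained by a pair
$(\phi^*,\psi^*)$.
\end{thm}

The proof is in \S\ref{proof-lp}. This result is not used in Theorem
\ref{th-main}.

\section{A hierarchy of semidefinite relaxations}

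\subsection{The relaxations and their duals}
Let $2d$ be at least the degree of every polynomial describing $\K$ and $\A$.
Let $H_d$ be the span of the monomials $\x^\alpha\omega^\beta$ for which both
$\x^\alpha\omega^\beta$ and $\x^\alpha p_\beta(\a)$ have degree at most
$2d$.\footnote{If $\deg p_\beta\leq|\beta|$ for all $\beta$, as in the Gaussian
model case, then $H_d=\R[\x,\omega]_{2d}$. In general one may also take
$H_d=\{h:\deg h\leq2d,\ \deg\T h\leq2d\}$, and nothing below changes.}
Every polynomial lies in $H_d$ for large $d$. The moment relaxation of \cite{LW}
is
\begin{equation}\label{primal}
\begin{array}{rl}
\rho_d:=\sup&L_1(1)\\
\text{s.t.}&L_1(h)+L_2(h)=L_3(\T h)\quad\forall h\in H_d,\\
&L_3(w)=\int_\X w\,d\lambda\quad\forall w\in\R[\x]_{2d},
\end{array}
\end{equation}
where $L_1,L_2,L_3$ are linear functionals on polynomials of degree at most
$2d$, nonnegative on $Q_d(\K)$, $Q_d(\X\times\om)$ and $Q_d(\X\times\A)$
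respectively. Its semidefinite dual is
\begin{equation}\label{dual}
\begin{array}{rl}
\rho^*_d:=\inf&\int_\X w\,d\lambda\\
\text{s.t.}&h-1\in Q_d(\K),\quad h\in Q_d(\X\times\om),\\
&w-\T h\in Q_d(\X\times\A),\quad h\in H_d,\quad w\in\R[\x]_{2d}.
\end{array}
\end{equation}

\subsection{Convergence of the inner approximations}

\begin{lem}\label{lem-h}
For every $k\geq1$ and $\eta>0$ there is an SOS polynomial $h$ such that
$h-1\in Q_d(\K)$ for all large $d$, and $|\T h-\T\chi_k|\leq\eta$ on
$\X\times\A$.
\end{lem}

\begin{proof}
By Lemma \ref{lem-dense}, choose polynomials
$P_m\to\bigl(kf_+/(1+kf_+^2)\bigr)^{1/2}$ in $\E$. The square
$h_m:=(1-fP_m^2)^2$ satisfies
\[h_m-1=(fP_m^2)^2+2P_m^2\,(-f),\]
which is the required certificate. Since $ff_+=f_+^2$,
\[h_m\ \to\ \Bigl(1-\frac{kf_+^2}{1+kf_+^2}\Bigr)^2=\chi_k\quad\text{in }\E.\]
By \eqref{T-cont}, we may take $h=h_m$ with $m$ large.
\end{proof}

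\begin{thm}\label{th-main}
Let Assumption \ref{ass} hold.

{\rm(i)} Every feasible pair $(h,w)$ of \eqref{dual} satisfies $w\geq\kappa$ on
$\X$.

{\rm(ii)} $\rho^*_d\downarrow\rho$ as $d\to\infty$.

{\rm(iii)} Let $(h_d,w_d)$ be optimal for \eqref{dual}, or merely feasible with
$\int w_d\,d\lambda-\rho_d^*\to0$. Put
$\X^d_\varepsilon:=\{\x\in\X:w_d(\x)<\varepsilon\}$. Then
$\X^d_\varepsilon\subset\X^*_\varepsilon$ for every $d$, and
\[\Vert w_d-\kappa\Vert_{L_1(\X,\lambda)}\to0,\qquad
\lambda(\X^*_\varepsilon\setminus\X^d_\varepsilon)\to0.\]
\end{thm}

\begin{proof}
(i) Feasibility gives $h\geq1_\K$ on $\X\times\om$. Hence
$w(\x)\geq\T h(\x,\a)\geq\mu_\a(\K_\x)$ for all $(\x,\a)\in\X\times\A$.

(ii) The feasible sets contain $(1,1)$ and grow with $d$. So $\rho_d^*$ is
finite and nonincreasing, and $\rho^*_d\geq\rho$ by (i). Fix $k$, and take $h$
from Lemma \ref{lem-h} with $\eta=2^{-k}$. By Weierstrass' theorem there is a
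polynomial $\hat w_k$ with
\begin{equation}\label{w-hat}
\kappa_k+2^{-k}<\hat w_k<\kappa_k+2^{1-k}\quad\text{on }\X.
\end{equation}
Then $\hat w_k>\T\chi_k+2^{-k}\geq\T h$ on $\X\times\A$. By Putinar's theorem,
$(h,\hat w_k)$ is feasible for all large $d$. Thus
$\lim_d\rho_d^*\leq\int\kappa_k\,d\lambda+2^{1-k}$. The right side tends to
$\rho$ by Lemma \ref{lem-kappa} and dominated convergence.

(iii) The inclusion follows from (i) and Lemma \ref{lem-kappa}. By (i) and (ii),
$\Vert w_d-\kappa\Vert_{L_1}=\int w_d\,d\lambda-\rho\to0$. On
$\X^*_\varepsilon\setminus\X^d_\varepsilon$ we have
$\kappa<\varepsilon\leq w_d$. So for every $\delta>0$, Markov's inequality gives
\[\lambda(\X^*_\varepsilon\setminus\X^d_\varepsilon)\leq
\lambda(\{\varepsilon-\delta<\kappa<\varepsilon\})
+\delta^{-1}\Vert w_d-\kappa\Vert_{L_1}.\]
Let $d\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{rem}
By \eqref{w-hat}, the polynomials $\hat w_k$ decrease to $\kappa$ at every point
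of $\X$. The sets $\{\x\in\X:\hat w_k(\x)<\varepsilon\}$ are therefore nested,
and their union is exactly $\X^*_\varepsilon$. This gives a nested sequence of
the kind announced in the introduction of \cite{LW}. Nestedness for optimal
solutions is not asserted by the theorems there, nor here.
\end{rem}

\subsection{The moment side}

\begin{thm}\label{th-moment}
Let Assumption \ref{ass} hold.

{\rm(i)} We have $\rho\leq\rho_d\leq\rho_d^*$, and
$\rho_d\downarrow\rho=\phi^*(\K)$.

{\rm(ii)} Suppose that $\K$ and $\A$ have nonempty interior, and that every
$\mu_\a$ vanishes on the zero set of every nonzero polynomial. Then
\eqref{primal} satisfies Slater's condition, $\rho_d=\rho_d^*$, and \eqref{dual}
has an optimal solution.

{\rm(iii)} Suppose that $\om$ is compact, or that $\omega_i^{2d}\in H_d$ for all
$i$. Then \eqref{primal} has an optimal solution.
\end{thm}

The proof is in \S\ref{proof-moment}. The hypotheses of (ii) are among those of
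\cite[Theorem 4.3]{LW}.

\begin{rem}\label{rem-degree}
The condition in (iii) holds whenever $\deg p_\beta\leq|\beta|$ for all $\beta$.
It is not stated in \cite[Theorem 4.4]{LW}, but the proof there applies the
equality constraint to $h=\omega_i^{2d}$. Without it, attainment can fail.

Take $\X=\A=[-1,1]$, $\om=\R$, $f=1-\omega$ and $d=1$. Let $\mu_a$ be the
centered Gaussian of variance $1+a^4$, so that $H_1$ is spanned by
$1,x,x^2,\omega,x\omega$. For $0<\tau<1$, integration against
$(1-\tau)\lambda\otimes\delta_1$, $\tau\lambda\otimes\delta_{1-1/\tau}$ and
$\lambda\otimes\delta_0$ is feasible. Since $L_1(1)+L_2(1)=1$ always holds, we
get $\rho_1=1$. But $L_1(1)=1$ would force $L_2(1)=0$, then $L_2(\omega)=0$ by
semidefiniteness, and then $L_1(\omega)=0$. This would give $L_1(-f)=-1<0$.
\end{rem}

\section{Extension to joint chance-constraints}\label{sec-joint}

Now require that the event $\{f_1>0,\ldots,f_J>0\}$ have probability greater
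than $1-\varepsilon$, where the $f_j$ are nonzero polynomials. Put
$f:=\min_jf_j\in\E$. Then $\K$ is the union of the sets
$\K^j:=\{(\x,\omega)\in\X\times\om:-f_j\geq0\}$. In the programs that \cite{LW}
proposes for this case, \eqref{dual} has the constraint $h-1\in Q_d(\K^j)$ for
every $j$. In \eqref{primal}, $L_1$ becomes $\sum_jL_1^j$, with $L_1^j$
nonnegative on $Q_d(\K^j)$.

\begin{thm}
Theorems \ref{th-main} and \ref{th-moment} hold for joint chance-constraints,
where in Theorem \ref{th-moment}{\rm(ii)} each $\K^j$ is assumed to have
nonempty interior.
\end{thm}

\begin{proof}
Lemma \ref{lem-kappa} and Theorem \ref{th-lp} use only the continuity of $f$. We
prove Lemma \ref{lem-h} with $h-1\in Q_d(\K^j)$ for every $j$.

Since $\chi_k\geq1-2kf_+^2$ and $f_+\leq(f_j)_+$, the functions
\[b_j:=2k(f_j)_+,\qquad c_j:=\chi_k-1+b_jf_j\]
are nonnegative. Apply Lemma \ref{lem-dense} to the square roots of $\chi_k$,
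$b_j$ and $c_j$. This gives sequences of squares of polynomials
$\sigma\to\chi_k$, $\sigma_j\to b_j$ and $\sigma_j'\to c_j$ in $\E$, where we
suppress the index of the sequence. The residuals
$r_j:=\sigma-1+\sigma_jf_j-\sigma_j'$ tend to $0$ in $\E$. Fix $\delta>0$ with
$\delta^2<\eta$, and consider the SOS polynomials
\[h:=\sigma+\delta^2+\sum_{i=1}^J\Bigl(\frac{r_i}{2\delta}\Bigr)^2.\]
They tend to $\chi_k+\delta^2$ in $\E$, so eventually
$|\T h-\T\chi_k|\leq\eta$ by \eqref{T-cont}. For every $j$, the certificate is
\[h-1=\sigma_j\,(-f_j)+\sigma_j'+\Bigl(\delta+\frac{r_j}{2\delta}\Bigr)^2
+\sum_{i\neq j}\Bigl(\frac{r_i}{2\delta}\Bigr)^2.\]

The proof of Theorem \ref{th-main} now applies word for word. In the proof of
Theorem \ref{th-moment}, obtain $L_1^j$ in part (i) by restricting $\phi^*$ to
$\K^j\setminus\bigcup_{i<j}\K^i$. In part (ii) use one ball in each $\K^j$. In
part (iii) bound each $L_1^j$ in the same way as $L_1$.
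\end{proof}

Adding a small SOS term in order to obtain a certificate is a familiar idea; see
Lasserre and Netzer \cite{netzer} and Klep et al.\ \cite{klep}. Here the added
term is built from the residuals themselves, so the standard completion of a
square is enough.

\section{Conclusion}

The convergence theorem of Lasserre and Weisser needs no representation theorem
on an unbounded set. The two certificates that involve the noise can be written
down explicitly, and the tails of the distributions enter only through the
continuity property \eqref{T-cont}. A convergence rate would require
quantitative forms of Lemmas \ref{lem-dense} and \ref{lem-kappa} and of
Putinar's theorem, which we have not pursued.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-dense}}\label{proof-dense}
\begin{proof}
Fix $\tau>0$. Let $V$ be the closure of the complex polynomials in $\E+i\E$ for
the norm $\Vert\cdot\Vert_\tau$. If $\Vert\xi\Vert\leq\tau/4$, then
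$|\xi\cdot\z|^m/m!\leq2^{-m}e^{\tau\Vert\z\Vert/2}$. So for every polynomial
$P$,
\[\Vert P\,(i\xi\cdot\z)^m/m!\Vert_\tau\leq2^{-m}\Vert P\Vert_{\tau/2}.\]
Summing over $m$ shows that $Pe^{i\xi\cdot\z}\in V$. Multiplication by
$e^{i\xi\cdot\z}$ is an isometry, so it maps $V$ into $V$. Iterating, we get
$e^{i\xi\cdot\z}\in V$ for \emph{every} $\xi\in\R^{n+p}$. By the trigonometric
Weierstrass theorem, $V$ contains every continuous function that is periodic in
each variable.

If $u\in\E$ has compact support, then
$u_R:=\sum_{\gamma\in\mathbb{Z}^{n+p}}u(\cdot+R\gamma)$ is such a function. For
large $R$ we have $\Vert u_R-u\Vert_\tau\leq e^{-\tau R/2}\sup|u|$, so $u\in V$.
A general $u\in\E$ is a $\Vert\cdot\Vert_\tau$-limit of compactly supported
ones, because $ue^{-\tau\Vert\z\Vert}$ vanishes at infinity. Hence
$\E\subset V$.

Finally, take $\tau=1/m$ and pass to real parts. This gives real polynomials
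$P_m$ with $\Vert P_m-u\Vert_{1/m}\leq1/m$. As the norms decrease with $\tau$,
we have $P_m\to u$ in $\E$.
\end{proof}

\subsection{Proof of Theorem \ref{th-lp}}\label{proof-lp}
\begin{proof}
As observed in \cite{LW}, every feasible pair satisfies
$\phi(\K)\leq\int\mu_\a(\K_\x)\,d\psi\leq\rho$. Equality holds if $\psi^*$ is
the image of $\lambda$ under $\x\mapsto(\x,\a(\x))$ and
$\phi^*=1_\K\,\T^*\psi^*$, where $\a(\x)$ is a Borel choice of maximizer of
$\a\mapsto\mu_\a(\K_\x)$.

The usual bisection argument provides such a choice. Let $D$ be a closed cube
meeting $\A$. The proof of Lemma \ref{lem-kappa}, applied to $\A\cap D$, shows
that $\max_{\a\in\A\cap D}\mu_\a(\K_\x)$ exists and is Borel in $\x$. So the set
of $\x$ for which $D$ contains a maximizer is Borel. Start from a cube
containing $\A$ and halve its sides repeatedly, each time keeping the first
closed subcube that contains a maximizer. The centers are Borel functions of
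$\x$ and converge to a point $\a(\x)$. This point is a maximizer, because the
set of maximizers, $\bigcap_k\{\a\in\A:\T\chi_k(\x,\a)\geq\kappa(\x)\}$, is
closed.
\end{proof}

\subsection{Proof of Theorem \ref{th-moment}}\label{proof-moment}
\begin{proof}
(i) Integration against $\phi^*$, $\T^*\psi^*-\phi^*$ and $\psi^*$ is feasible
for \eqref{primal}, so $\rho\leq\rho_d$. Feasible points of \eqref{primal} and
\eqref{dual} satisfy
\[\int w\,d\lambda=L_3(w)\geq L_3(\T h)=L_1(h)+L_2(h)\geq L_1(1),\]
so $\rho_d\leq\rho_d^*$. Restricting functionals gives $\rho_{d+1}\leq\rho_d$.
Now apply Theorem \ref{th-main}(ii).

(ii) Let $\psi$ be normalized Lebesgue measure on $\X\times\A$, and let $\phi$
be Lebesgue measure on a ball contained in $\K$. None of $\phi$, $\T^*\psi$,
$\psi$ charges the zero set of a nonzero polynomial $P$. For $\T^*\psi$, this is
because $P(\x,\cdot)$ is a nonzero polynomial for almost every $\x$. Hence their
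moment and localizing matrices, for $\K$, $\X\times\om$ and $\X\times\A$
respectively, are positive definite. For small $\tau>0$, integration against
$\tau\phi$, $\T^*\psi-\tau\phi$ and $\psi$ is therefore strictly feasible. A
strictly feasible semidefinite program with finite value has the same value as
its dual, and the dual value is attained \cite{bental}.

(iii) We use a bound of Lasserre and Netzer \cite{netzer}: if $L$ is nonnegative
on squares of degree at most $2d$ in variables $z_i$, then
\begin{equation}\label{diag}
|L(\z^\gamma)|\leq\max\{L(1),\,\max_iL(z_i^{2d})\},\qquad|\gamma|\leq2d.
\end{equation}
To see this, it suffices to bound the diagonal of the moment matrix. Among the
exponents $|\gamma|\leq d$ that maximize $L(\z^{2\gamma})$, take one of largest
Euclidean norm. Unless $\z^\gamma$ is $1$ or some $z_i^d$, the exponent $\gamma$
is the midpoint of two distinct exponents of degree at most $d$. By the
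Cauchy--Schwarz inequality both are maximizers, and one of them has larger norm,
a contradiction.

On the feasible set, $L_1(1)+L_2(1)=L_3(1)=1$. A ball constraint involving $z_i$
gives $L(z_i^{2j+2})\leq ML(z_i^{2j})$ for $j<d$, and hence
$L(z_i^{2d})\leq M^d$. By \eqref{diag}, this bounds $L_3$. It also bounds $L_1$
and $L_2$ at $x_i^{2d}$, and at $\omega_i^{2d}$ if $\om$ is compact. Otherwise
use $L_1(\omega_i^{2d})+L_2(\omega_i^{2d})=L_3(\T\omega_i^{2d})$, where both
terms on the left are nonnegative. By \eqref{diag} again, the feasible set is
bounded. It is also closed and nonempty, so the supremum is attained.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bental}
A. Ben-Tal, A. Nemirovski. {\em Lectures on Modern Convex Optimization}, SIAM,
Philadelphia, 2001.

\bibitem{sirev}
D. Henrion, J.B. Lasserre, C. Savorgnan. Approximate volume and integration for
basic semialgebraic sets, SIAM Review 51, pp. 722--743, 2009.

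\bibitem{jasour}
A.M. Jasour, N.S. Aybat, C.M. Lagoa. Semidefinite programming for chance
constrained optimization over semialgebraic sets, SIAM J. Optim. 25,
pp. 1411--1440, 2015.

\bibitem{dejeu}
M. de Jeu. Determinate multidimensional measures, the extended Carleman theorem
and quasi-analytic weights, Ann. Probab. 31, pp. 1205--1227, 2003.

\bibitem{klep}
I. Klep, V. Magron, M. Sch\"otz. The effective Lasserre's perturbative
Positivstellensatz, {\tt arXiv:2603.13954}, 2026.

\bibitem{korda}
M. Korda, D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for
volume approximation of semialgebraic sets, {\tt arXiv:1612.04146}, 2016.

\bibitem{kurdyka}
K. Kurdyka, S. Spodzieja. Convexifying positive polynomials and sums of squares
approximation, {\tt arXiv:1507.06191}, 2015.

\bibitem{lass-tams}
J.B. Lasserre. The K-moment problem for continuous linear functionals, Trans.
Amer. Math. Soc. 365, pp. 2489--2504, 2013.

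\bibitem{lass-ieee}
J.B. Lasserre. Representation of chance-constraints with strong asymptotic
guarantees, IEEE Control Systems Letters 1, pp. 50--55, 2017.

\bibitem{netzer}
J.B. Lasserre, T. Netzer. SOS approximations of nonnegative polynomials via
simple high degree perturbations, Math. Z. 256, pp. 99--112, 2007.

\bibitem{LW}
J.B. Lasserre, T. Weisser. Distributionally robust polynomial chance-constraints
under mixture ambiguity sets, Math. Program. 185, pp. 409--453, 2021;
{\tt arXiv:1803.11500}.

\bibitem{nachbin}
L. Nachbin. Fonctions analytiques et quasi-analytiques vectorielles et le
probl\`eme d'approximation de Bernstein, S\'eminaire Lelong (Analyse) 5,
expos\'e no.~6, pp. 1--8, 1962--1963.

\bibitem{nemirovski}
A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs,
SIAM J. Optim. 17, pp. 969--996, 2006.

\bibitem{putinar}
M. Putinar. Positive polynomials on compact semi-algebraic sets, Indiana Univ.
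Math. J. 42, pp. 969--984, 1993.

\bibitem{schlosser}
C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS
hierarchy, {\tt arXiv:2402.00436}, 2024.

\end{thebibliography}
\end{document}
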